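\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\F}{{\cal F}}
\newcommand{\R}{{\cal R}}
\newcommand{\G}{{\cal G}}
\newcommand{\muster}{{\sc muster}}
\newcommand{\sift}{{\sc sift}}
\newcommand{\ramp}{{\sc ramp}}

\begin{document}

\title{How Fast Can the Enlightened Profess?\\
Tight Bounds for Broadcast and Gossip with Few Survivors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decentralized computation ends when the processors that know the result have passed it to all other survivors. Davtyan, Konwar, Russell, and Shvartsman accomplish this with multicasts of doubling size, using $O(\log n)$ rounds and $O(n\log n)$ messages even if almost all of the $n$ processors crash. This paper determines how many rounds the job requires. The network is synchronous and complete, the processors start together, and messages may be long. An oblivious adversary spares at least $s\le n/\ln n$ processors and causes crashes in at most $w$ rounds; $s$ and $w$ are known to the algorithm. For every $m$ above an absolute constant, the least number of rounds attainable with $mn$ expected messages is
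\[
\Theta\left(\min\left\{1+\log_m\frac ns,\;\; w\log_{w+1}\Big(w+1+\frac{\log n}{\log (ms)}\Big)\right\}\right).
\]
The upper bound holds for all-to-all gossip, by an algorithm that uses private coins and never errs. The lower bound holds for spreading one bit, even with shared coins and error probability $1/5$. In particular, with $O(n)$ expected messages and a poly-logarithmic number of survivors, the answer is $\Theta(\log\log n)$ rounds if all crashes precede the protocol, and $\Theta(\log n)$ rounds if their timing is unrestricted.
\end{abstract}

\section{Introduction}

In decentralized network supercomputing there is no master to announce that the work is finished. Each worker gathers results on its own, and those that have gathered enough must inform the rest. This is hard to do cheaply when most processors may have crashed. A processor that knows the answer and has heard from nobody may be one of many such processors, and then it should say little. It may also be the only one, and then it must write to everybody, since it cannot tell who is alive.

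Davtyan, Konwar, Russell, and Shvartsman~\cite{DKRS} resolve this conflict by doubling. An \emph{enlightened} processor \emph{professes} its knowledge to a random set whose size doubles every round, and it stops after receiving enough such messages. The protocol takes $O(\log n)$ rounds and $O(n\log n)$ messages with high probability, and its authors point to it as being of independent interest. They use it against two adversaries, which leave $\Omega(n^\varepsilon)$ and $\Omega(\log^c n)$ survivors respectively.

We ask whether doubling is necessary, or whether the survivors can find each other faster. The answer depends on a quantity that plays no part in~\cite{DKRS}, namely the number of rounds in which crashes occur. We call these rounds \emph{waves}. The quantity is natural for termination: a long computation may lose nearly all of its workers, while its short closing phase sees few further crashes.

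\medskip
\p{Contributions.}
We formulate the job of the termination protocol as a problem, called Profess, in which all processors start in the same round. It is a special case of Gossip, where every survivor must learn the inputs of all survivors. For $n$ processors, at least $s$ survivors, at most $w$ waves, and a budget of $m\ge2$ messages per processor, let
\begin{equation}\label{eq:phi}
\Lambda=\frac{\log n}{\log(ms)},\qquad
\Phi=\min\Big\{1+\log_m\frac ns,\;\; w\log_{w+1}(w+1+\Lambda)\Big\}.
\end{equation}
Our results, all for an oblivious adversary and messages of unrestricted length, are the following.

\begin{itemize}
\item[{\bf 1.}] For $s\le n/\ln n$ we give an algorithm that knows $s$ and $w$ and solves Gossip in $O(\Phi)$ rounds with $O(mn)$ expected messages (Theorem~\ref{thm:upper}). Its correctness and its running time hold with certainty.

\item[{\bf 2.}] We prove that Profess needs $\Omega(\Phi)$ rounds with $mn$ expected messages, even with shared coins and error probability $1/5$ (Theorem~\ref{thm:lower}). We also show that the speed-up for small $w$ requires knowing $w$ (Corollary~\ref{cor:know}).

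\item[{\bf 3.}] The two bounds match. With $O(n)$ expected messages, the optimal number of rounds for the two adversaries of~\cite{DKRS} is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $w=O(1)$ & $w\le\log n$ & any number of waves\\ \hline
$s=n^\varepsilon$ & $\Theta(1)$ & $\Theta(w)$ & $\Theta(\log n)$\\
$s=\log^c n$ & $\Theta(\log\log n)$ & $\Theta\big(\frac{w\log\log n}{\log(w+1)}\big)$ & $\Theta(\log n)$
\end{tabular}
\end{center}
We note two further cases.
\begin{itemize}
\item[$a)$] With $n\log n$ messages, the budget of~\cite{DKRS}, and any number of waves, the optimum is $\Theta(\log n/\log\log n)$ rounds for both adversaries.
\item[$b)$] With $n^{1+\gamma}$ messages, where $0<\gamma\le1/2$, and $s=1$, the optimum is $\Theta(1/\gamma)$ rounds in general, but $\Theta(\log(1/\gamma))$ rounds if all crashes precede the protocol.
\end{itemize}
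\end{itemize}
The protocol of~\cite{DKRS} has two features that ours lacks: it needs no common start, and its message bound holds with high probability rather than in expectation.

\p{Prior work.}
Gossip against an oblivious adversary is well understood when most processors survive. Gilbert and Kowalski~\cite{GK} solve it with $O(n)$ messages in $O(\log^*n)$ rounds, assuming a surviving majority. Alistarh et al.~\cite{AGGZ} also obtain $O(n)$ messages, in a random phone call model. Both works rely on universe reduction, in which a small random set of processors coordinates the others. We use that idea too. The difficulty here is that the proper sampling rate is unknown, and may change by a polynomial factor in a single round.

Against adaptive crashes, Chlebus and Kowalski~\cite{CK} give deterministic algorithms and a lower bound. Their bound is $\Omega(\log n/\log\log n)$ rounds for gossip with $n\,{\rm polylog}\,n$ messages when a constant fraction may crash. By~\cite{GK} it fails for an oblivious adversary that spares a majority; our Theorem~\ref{thm:lower} shows that it returns when $s\le n^{1-\Omega(1)}$, even for Profess. Georgiou et al.~\cite{GKS} give deterministic gossip in $O(\log^2n)$ rounds with $O(n^{1+\varepsilon})$ messages. Chlebus et al.~\cite{CKO} use $O(\log n\log f)$ rounds and $O(n+f\log n\log f)$ messages for $f<n/5$ crashes. To our knowledge, no earlier algorithm combines $O(n)$ messages and $o(\log n)$ rounds when all but a few processors may be dead, even if they are dead from the start.

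Our leader election uses the random referees of Kutten et al.~\cite{KPPRT}. Leader election and wake-up with an unknown set of initiators are studied in~\cite{KMPP,KRTZ}; there a sleeping processor answers when contacted, whereas a crashed one does not. Doerr et al.~\cite{DDMM} spread a rumor from a single source despite crashes, with one call per processor per round. Haeupler and Malkhi~\cite{HM} prove a $\Theta(\log\log n)$ bound for broadcast with direct addressing. Their lower bound comes from the cost of learning addresses, while in our setting all addresses are known.

\p{Document structure.}
Section~\ref{sec:model} defines the model and the problems. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists open questions.

\section{Model of Computation and Definitions}\label{sec:model}

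\p{System model.}
The processors have identifiers $P=[n]$, $n\ge3$, known to all. They start together and work in synchronous rounds. In a round a processor sends messages of any length to any set of processors, receives the messages sent to it in that round, and computes. A processor may address itself.

\p{Problems.}
In \emph{Gossip} each processor has an input, its \emph{rumor}, and every survivor must learn the rumors of all survivors. In \emph{Profess} the processors of an unknown set $E$, the enlightened ones, hold a common bit $x$, and the others hold nothing. If $E$ contains a survivor, then every survivor must output $x$. An algorithm for Gossip also solves Profess.

\p{Models of adversity.}
A \emph{crash pattern} gives each processor $u$ a crash round $c_u\in\{1,2,\dots,\infty\}$ and a set $D_u\subseteq P$. In round $c_u$ only those messages of $u$ that are addressed to $D_u$ are sent, and $u$ takes no further steps. This is the usual convention for a crash during a multicast. Processor $u$ is \emph{live} after round $t$ if $c_u>t$, and it is a \emph{survivor} if $c_u=\infty$. Its crash is \emph{initial} if $c_u=1$ and $D_u=\emptyset$. A \emph{wave} is a round in which some processor crashes.

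The adversary is oblivious: it chooses the inputs and the pattern without seeing any coins. For integers $s,w\ge1$, model $\F(s,w)$ allows the patterns with at least $s$ survivors and at most $w$ waves. Thus $w=1$ covers initial crashes, and $w=n$ leaves the timing unrestricted.

\p{Measures of efficiency.}
An algorithm runs for a fixed number of rounds. Its \emph{message complexity} is the maximum, over inputs and allowed patterns, of the expected number of point-to-point messages sent. Our upper bound remains true if messages suppressed by a crash are counted as well. Throughout, $m\ge2$ is an integer, $\log$ is to base $2$, $\log^+=\max\{0,\log\}$, and all hidden constants are absolute.

\section{Algorithm Description}\label{sec:alg}

Algorithm \muster{} maintains an upper bound $K$ on the number of live processors that still lack the answer. It runs $J$ \emph{stages} of procedure \sift{}. Each stage takes $O(w)$ rounds, and either finishes the job or justifies replacing $K$ by $K^{1/(w+1)}$. Then procedure \ramp{}, a version of the doubling protocol of~\cite{DKRS}, deals with the processors that remain.

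The parameters are $K_*\ge2$ and $J\ge0$, chosen in Section~\ref{sec:param}. Put
\[
K_j=K_*^{(w+1)^{J-j}},\qquad B_j=K_j^{1/14}.
\]
We require $K_0\ge n$ and, if $J\ge1$, that $B_J\ge c_0(w+1)^3$ for a sufficiently large absolute constant $c_0$. The algorithm runs \sift$(B_1)$, \dots, \sift$(B_J)$, and \ramp$(K_*)$, in this order. The procedures are given in Figure~\ref{fig:alg}.

\begin{figure}[tp]
\hrule\medskip\small
{\bf Procedure} \sift$(B)$\\
With probability $B^{-5}$ become a \emph{scout} for this stage. Set $\kappa_u\gets B^{14(w+1)}$ and ${\it level}_u\gets -w$.\\
Repeat the following six-round \emph{step} $h=32w$ times.
\begin{description}
\item[\rm\emph{Round 1.}] If a scout, do the following. Send {\sf ping} to each processor with probability $B^3/\kappa_u$. With probability $B^9/\kappa_u$ become a \emph{contender} for this step. If a contender, form a set $Q$ that contains each processor with probability $B^{-6}$, and send {\sf bid} to $Q$.
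\item[\rm\emph{Round 2.}] Answer each {\sf ping}. Answer each {\sf bid} with ${\it level}_u$ and the least identifier from which a {\sf bid} arrived in this step. Then process the answers received:
\begin{itemize}
\item If a scout, fewer than $B$ pings were answered, and $\kappa_u>B^{14}$, set $\kappa_u\gets\kappa_u/B$.
\item If a contender, at least $B^7$ bids were answered, and no answer names an identifier below $u$, become a \emph{leader} for this step. Let $\ell$ be the largest level in the answers.
\end{itemize}
\item[\rm\emph{Rounds 3--5.}] If a leader, hold a roll call with probability $\min\{1,2^{\ell}\}$.
\item[\rm\emph{Round 6.}] If a leader that held no roll call, \emph{announce} $\ell+1$ to $Q$. In all cases, set ${\it level}_u$ to the maximum of ${\it level}_u-1$ and the announcements received in this round.
\end{description}
\medskip
{\bf Procedure} \ramp$(K)$\\
Let $\rho_i=\min\{1,m^{i-1}/K\}$, and let $g\ge1$ be least with $\rho_g\ge\min\{1,(\ln K)/s\}$.
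\begin{description}
\item[\rm\emph{Steps $i=1,\dots,g$ (three rounds each).}] Hold a roll call with probability $\rho_i$.
\item[\rm\emph{Pull (two rounds).}] Send {\sf request} to each processor with probability $\rho_g$. Done processors answer with a digest.
\item[\rm\emph{Fallback (three rounds).}] Hold a roll call.
\end{description}
\hrule
\caption{Algorithm \muster{}; code at an active processor $u$. All random choices are independent.}
\label{fig:alg}
\end{figure}

\p{Local knowledge and state.}
Rumors travel in \emph{roll calls}. A roll call by processor $z$ takes three rounds: $z$ sends {\sf call} to all processors, they reply with their rumors, and $z$ sends the list of replies, the \emph{digest}, to all processors. This costs at most $3n$ messages. A live processor is \emph{done} once it has received a digest, and \emph{active} until then. A done processor only answers {\sf call} and {\sf request} messages.

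A roll call is \emph{complete} if $z$ does not crash during its three rounds. After a complete roll call nobody is active, and no further messages are sent. Hence \emph{at most one step of an execution contains a complete roll call}.

\p{Control flow.}
A stage combines three mechanisms. First, scouts estimate the number of active processors. Since scouts are rare, each can afford to lower its estimate $\kappa_u$ by a factor of $B$ per step. They therefore sweep the range from $B^{14(w+1)}$ down to $B^{14}$ in $O(w)$ steps, whatever the adversary does.

Second, the estimates are used to sample a few contenders. Any two contenders share an active referee, so at most one becomes a leader.

Third, the levels protect against waste. If every leader held a roll call, each wave could destroy one, at a total cost of order $wn$. Instead a leader acts with a probability that doubles after a successful step and halves otherwise. The current value is stored with the referees, so it outlives the leader.

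\p{Reaching termination.}
The rate in \ramp{} rises until some survivor is likely to hold a roll call. An interrupted roll call may have left most survivors done, and the pull covers that case. The fallback makes the algorithm correct in every execution. All processors halt when it ends.

\section{Algorithm Analysis}\label{sec:analysis}

Throughout this section the inputs and a pattern in $\F(s,w)$ are fixed.

\subsection{Foundational Lemmas}

We use the following standard tail bounds.

\begin{lemma}\label{lem:chernoff}
Let $X$ be a sum of independent indicator variables, with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$; $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$; and $\Pr[X\ge b]\le\mu^b/b!$ for every integer $b\ge1$.
\end{lemma}

\begin{lemma}\label{lem:correct}
Algorithm \muster{} solves Gossip in every execution.
\end{lemma}

\begin{proof}
A processor that sends a digest was live after the first two rounds of its roll call. Thus every survivor received its {\sf call} and replied, and the digest contains all their rumors. A survivor that is still active at the fallback holds a complete roll call. So every survivor obtains a digest.
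\end{proof}

The next lemma charges the cost of each step of \ramp{} to the probability that the previous step succeeded.

\begin{lemma}\label{lem:ramp}
Procedure \ramp$(K)$ takes $O(1+\log_m^+(K\ln K/s))$ rounds. If at most $K$ processors are active when it starts, then it sends $O(mn)$ messages in expectation.
\end{lemma}

\begin{proof}
The round bound follows from the definition of $g$. Let $a_i$ be the number of active processors at the start of step $i$. Let $a_{g+1}$ be their number at the start of the pull, and redefine $\rho_{g+1}=\rho_g$. The steps and the pull send at most $3n\sum_{i\le g+1}\E[\rho_ia_i]$ messages in expectation, and $\rho_1a_1\le1$.

Condition on the history before step $i\le g$. Let $b$ be the number of active processors that do not crash in this step. The step contains a complete roll call with probability $q=1-(1-\rho_i)^b$, and then $a_{i+1}=0$. Otherwise $a_{i+1}\le b$. So the conditional expectation of $\rho_{i+1}a_{i+1}$ is at most
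\[
m\,\rho_i b\,(1-\rho_i)^b\le mq ,
\]
because $\rho_ib(1-\rho_i)^b$ is at most the probability of exactly one success in $b$ trials. At most one step contains a complete roll call. Hence $\sum_{i\le g+1}\E[\rho_ia_i]\le1+m$.

For the fallback, condition on the history before step $g$, and let $u$ be active at that time. Suppose $u$ is still active after the pull. Then no survivor that was active before step $g$ held a roll call in that step, and $u$ sent no {\sf request} to a survivor that was done before step $g$. These are at least $s$ independent events, each of probability $1-\rho_g$. So the expected number of processors that reach the fallback is at most $K(1-\rho_g)^s\le1$.
\end{proof}

\subsection{Analysis of a Stage}

Consider \sift$(B)$ with $B\ge c_0(w+1)^3$, and put $K=B^{14(w+1)}$. In Lemmas~\ref{lem:good}--\ref{lem:cheap} we condition on the history before the stage and assume that the active set $A$ then has size at most $K$. Let $A_i$ be the active set at the start of step $i$, let $A_{h+1}$ be the active set at the end, and let $k_i=|A_i|$.

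The sets $A_i$ depend on the coins, since an interrupted roll call makes some processors done. We handle this by listing in advance the sets that can occur. For $u\in A$, and for $t$ a round of the stage or the round before it, let
\[
L_t=\{v\in A: c_v>t\},\qquad L_t(u)=L_t\cup\{v\in A: c_v=t,\ u\in D_v\}.
\]
Let $\R$ consist of $\emptyset$ and all sets $N\setminus\bigcup_{z\in Z}D_z$, where $N$ is some $L_t$ or $L_t(u)$, $Z\subseteq A$, and $|Z|\le h$. The family $\R$ does not depend on the coins of the stage, and $|\R|\le1+(6h+1)(K+1)^{h+1}$.

We also draw the coins in advance. For $u\in A$, each step $i$, and $v\in P$, draw $\xi_{u,i}$ and $\pi_{u,i,v}$ uniformly from $[0,1]$, and draw the set $Q_{u,i}$ that $u$ would use as a contender. In step $i$, scout $u$ pings $v$ if $\pi_{u,i,v}\le B^3/\kappa_u$, and it contends if $\xi_{u,i}\le B^9/\kappa_u$.

Let $\G$ be the event that the following hold for all $R\in\R$, all $\kappa\in\{B^{14},B^{15},\dots,K\}$, and all distinct pairs $(u,i)$, $(v,j)$ of a processor in $A$ and a step.
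\begin{itemize}
\item[(G1)] $R$ contains at most $2B^{-5}\max\{|R|,B^{14}\}$ scouts.
\item[(G2)] If $|R|\ge B^{14}$, then $R$ contains a scout $y$ with $\xi_{y,i}\le B^6/|R|$.
\item[(G3)] The number of $y\in R$ with $\pi_{u,i,y}\le B^3/\kappa$ is at least $B$ if $|R|\ge\kappa/B$, and is less than $B$ if $|R|\le\kappa/B^3$.
\item[(G4)] If $|R|\ge B^{14}$, then $|R\cap Q_{u,i}|\ge B^7$.
\item[(G5)] If $|R\cap Q_{u,i}|\ge B^7$, then $R\cap Q_{u,i}\cap Q_{v,j}\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:good}
The event $\G$ fails with probability at most $e^{-B/4}$.
\end{lemma}

\begin{proof}
Each single instance of a condition fails with probability at most $e^{-B/3}$. For (G1), apply Lemma~\ref{lem:chernoff} with $\mu'\ge B^9$. For (G3), apply it with mean at least $B^2$, or mean at most $1$. For (G4), apply it with mean at least $B^8$. Condition (G2) fails with probability at most $(1-B/|R|)^{|R|}\le e^{-B}$. Given $Q_{u,i}$, condition (G5) fails with probability at most $(1-B^{-6})^{B^7}\le e^{-B}$.

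The logarithm of the number of instances is $O(w\log K)=O(w^2\log B)$. Since $w^2\le(B/c_0)^{2/3}$, there are at most $e^{B/12}$ instances when $c_0$ is large enough. A union bound completes the proof.
\end{proof}

Suppose $u\in A_i$ is live after round $2$ of step $i$, and let $t$ be the number of that round in the execution. Put $R_{u,i}=A_i\cap L_t(u)$. These are exactly the processors whose answer $u$ receives if it contacts them in this step, and
\begin{equation}\label{eq:sandwich}
A_{i+1}\subseteq R_{u,i}\subseteq A_i .
\end{equation}

\begin{lemma}\label{lem:inv}
If $\G$ holds, then all sets $A_i$ and $R_{u,i}$ belong to $\R$, every step has at most one leader, and every scout $u\in A_i$ has $\kappa_u\ge k_i$ at the start of step $i$.
\end{lemma}

\begin{proof}
We use induction on $i$. Suppose each step before $i$ had at most one leader. If one of them held a complete roll call, then $A_i=\emptyset$. Otherwise let $Z$ be the set of earlier leaders of this stage that crashed while sending a digest. Then $|Z|\le h$, and the members of $A$ that have received a digest are, among those still live, the ones in $\bigcup_{z\in Z}D_z$. Hence $A_i$ and all $R_{u,i}$ belong to $\R$.

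Suppose $v<u$ are both leaders in step $i$. Then $|R_{u,i}\cap Q_{u,i}|\ge B^7$, so by (G5) some $y$ that answered $u$ lies in $Q_{v,i}$. Processor $v$ did not crash in round $1$, so $y$ received its bid and reported to $u$ an identifier at most $v$. This contradicts $u$ being a leader.

Finally, $\kappa_u=K\ge k_1$ initially, and $k_i$ never increases. If $u$ lowers $\kappa_u$ from $\kappa$ to $\kappa/B$ in step $i$, then it received fewer than $B$ answers. By (G3) and~\eqref{eq:sandwich}, $k_{i+1}\le|R_{u,i}|<\kappa/B$.
\end{proof}

We now show that a stage achieves its purpose.

\begin{lemma}\label{lem:progress}
If $\G$ holds, then fewer than $B^{14}$ processors are active at the end of the stage.
\end{lemma}

\begin{proof}
Suppose $k_{h+1}\ge B^{14}$. Then no roll call is complete, and all sets $A_i$ and $R_{u,i}$ have size at least $B^{14}$. By (G2), each $A_i$ contains a scout. Let $\bar\kappa_i$ be the largest estimate of a scout in $A_i$ at the start of step $i$.

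Call step $i$ \emph{lagging} if $\bar\kappa_i\ge B^3k_i$. In such a step, by (G3), every scout with estimate $\bar\kappa_i$ that stays active receives fewer than $B$ answers and lowers its estimate. All estimates are powers of $B$, so $\bar\kappa_{i+1}\le\bar\kappa_i/B$. Hence at most $14w$ steps are lagging. Call a step \emph{good} if it is not lagging and contains no wave. At most $15w$ steps are not good, so at least $17w$ are good.

Let step $i$ be good. By (G2), some scout $y\in A_i$ has $\xi_{y,i}\le B^6/k_i<B^9/\kappa_y$, so there is a contender. By (G4), the contender with the least identifier becomes the leader. Call it $z$, and let $\ell_i$ be its value of $\ell$. It holds no roll call, as that would be complete. So $\ell_i<0$, and $z$ announces $\ell_i+1$ to $Q_{z,i}$.

Let $j$ be the next good step, with leader $z'$. By (G5), some processor that answers $z'$ lies in $Q_{z,i}$. That processor received the announcement, and its level has since dropped by at most one per step. Therefore
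\[
\ell_j\ge\ell_i+1-(j-i-1).
\]
Also, the first good step $i$ has $\ell_i\ge-w-(i-1)$. Adding up, the leader of good step number $16w+1$ has $\ell\ge-w+16w-15w=0$. This contradicts $\ell<0$.
\end{proof}

It remains to count messages. Call a message of \sift{} \emph{light} if it is not part of a roll call.

\begin{lemma}\label{lem:cheap}
Let $M$ be the number of light messages in the stage. Then $\E[M\cdot{\bf 1}_\G]\le10n/B$.
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the event that, at the start of step $i$, there are at most $2B^{-5}\max\{k_i,B^{14}\}$ active scouts, and each has $\kappa_u\ge\max\{k_i,B^{14}\}$. By (G1) and Lemma~\ref{lem:inv}, $\G$ implies $\Gamma_i$. The event $\Gamma_i$ does not depend on the coins of step $i$.

Given $\Gamma_i$, the expected number of pings in step $i$ is at most $2nB^{-2}$. The expected number of contenders is at most $2B^4$, so the expected number of bids is also at most $2nB^{-2}$. Each ping accounts for at most one answer, and each bid for at most one answer and one announcement. The total is at most $10nB^{-2}$ per step, and $h\le B$.
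\end{proof}

For roll calls we consider all stages together. Define the \emph{single-leader variant} of \muster{} as follows: if a step has several leaders, all except the least one are treated as non-leaders. This process is used only in the analysis. By Lemma~\ref{lem:inv} it agrees with \muster{} as long as the events $\G$ hold.

\begin{lemma}\label{lem:calls}
In the single-leader variant, the expected number of roll calls in all stages together is at most $5$.
\end{lemma}

\begin{proof}
Fix a stage. If step $i$ has a leader, with value $\ell_i$, let $p_i=\min\{1,2^{\ell_i}\}$; otherwise let $p_i=0$. Let $q_i=p_i$ if there is a leader and it does not crash in rounds 3--5, and $q_i=0$ otherwise. Given the history before round 3, these are the probabilities of a roll call and of a complete roll call in step $i$.

If step $j$ has an announcement, then its leader was live after round 5 and held no roll call. Hence $\ell_j<0$ and $2^{\ell_j}=q_j$. Every level at the start of step $i$ equals either $-w-(i-1)$, or $\ell_j+2-(i-j)$ for some step $j<i$ with an announcement. Therefore
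\[
p_i\le2^{1-w-i}+\sum_{j<i}2^{2-(i-j)}q_j,
\qquad\text{and so}\qquad
\sum_ip_i\le2^{1-w}+4\sum_iq_i .
\]
In a stage without a wave we have $p_i=q_i$, so the term $2^{1-w}$ is needed in at most $w$ stages. The sum of $\E[q_i]$ over all steps of all stages is at most $1$, since at most one step has a complete roll call. The total is at most $w2^{1-w}+4\le5$.
\end{proof}

\subsection{Finalizing Algorithm Parameterization}\label{sec:param}

\begin{theorem}\label{thm:upper}
Let $m\ge2$, $w\ge1$, and $1\le s\le n/\ln n$. With suitable $K_*$ and $J$, algorithm \muster{} solves Gossip in every execution, takes $O(\Phi)$ rounds, and has message complexity $O(mn)$ in model $\F(s,w)$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:correct}. We first bound the messages for any parameters allowed in Section~\ref{sec:alg}.

Let $j^*$ be the first stage whose event $\G$ fails, with $j^*=\infty$ if there is none. Stage $j$ has $B_j^{14(w+1)}=K_{j-1}$ and $B_j^{14}=K_j$. By Lemma~\ref{lem:progress} and $K_0\ge n$, every stage $j\le j^*$ starts with at most $K_{j-1}$ active processors, so $j^*$ is well defined.

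In the stages before $j^*$, Lemmas~\ref{lem:cheap} and~\ref{lem:calls} bound the expected number of messages by $\sum_j10n/B_j+15n$. This is $O(n)$, since $B_{j-1}\ge2B_j$. If $j^*=\infty$, then \ramp{} starts with at most $K_*$ active processors and adds $O(mn)$ by Lemma~\ref{lem:ramp}.

Suppose $j^*=j$, and put $K=K_{j-1}$. From the start of stage $j$, at most $K$ processors are active. Each causes $O(n)$ messages per step, answers included. Since $\log K\ge(w+1)^{J-j+1}\ge w(J-j+1)$ and $g\le1+\lceil\log K_*\rceil$, only $O(\log K)$ steps remain. So the rest of the execution sends $O(nK^2)$ messages. For large $c_0$ we have $K^2=B_j^{28(w+1)}\le e^{B_j/8}$. By Lemma~\ref{lem:good}, these executions contribute $O(n\sum_je^{-B_j/8})=O(n)$ to the expectation.

We now give two choices of parameters and use the faster one. The first is $K_*=n$ and $J=0$. Since $\ln n\le n/s$, Lemma~\ref{lem:ramp} gives $O(1+\log_m(n/s))$ rounds. The second is
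\[
K_*=\max\big\{(c_0(w+1)^3)^{14},\ m,\ \sqrt s\big\},
\]
with $J$ the least nonnegative integer for which $K_0\ge n$. As $K_*^3\ge ms$, we have $J\le1+\log_{w+1}^+(3\Lambda)$. So the stages take $192wJ=O(w\log_{w+1}(w+1+\Lambda))$ rounds. Procedure \ramp{} takes $O(1+\log_m^+(K_*^2/s))$ rounds, which is $O(w)$ for each of the three possible values of $K_*$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Fix a $T$-round algorithm for Profess with message complexity at most $mn$ in model $\F(s,w)$. The processors may share coins. We regard them as idle after round $T$, and we treat messages from a processor to itself as local computation.

Choose the input at random: $x$ is a uniform bit, and $E$ contains each processor independently with probability $1/2$. Let $\omega$ consist of the input and all coins. Given $\omega$, let $G_t$ be the set of arcs $(u,v)$, $u\ne v$, such that $u$ addresses $v$ in round $t$ if $u$ has received nothing so far. Put
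\[
\delta_t=\frac{\E\,|G_1\cup\dots\cup G_t|}{n(n-1)},\qquad \delta_0=0 .
\]
While $\delta_t$ is small, a small random set of survivors exchanges no messages. We show that $\delta_t$ cannot grow quickly. The adversary lets such a set run silently for $t$ rounds, and then thins it in every round, so that most of its members still hear nothing.

\subsection{Thinning the Survivors}

Fix $t\ge0$ and $0\le r\le w-1$. A chain $S=(S_0\supseteq\dots\supseteq S_r)$ of subsets of $P$ defines a crash pattern. The processors outside $S_0$ crash initially. For $1\le j\le r$, each $v\in S_{j-1}\setminus S_j$ crashes in round $t+j$ with $D_v=P\setminus S_j$. This pattern has at most $w$ waves, and its survivors are $S_r$. Let $X(S)$ be the resulting execution.

An \emph{attempt} is a message, sent or suppressed, of a processor in $S_{j-1}$ in round $t+j$, for $1\le j\le r+1$. The attempts of round $t+j$ are determined by $\omega$ and $S_0,\dots,S_{j-1}$.

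\begin{lemma}\label{lem:attempts}
Let $S$ be a uniformly random chain with prescribed sizes, where $|S_r|\ge s$ and $|S_j|\le|S_{j-1}|/2$. The expected number of attempts in $X(S)$ is at most $2mn$.
\end{lemma}

\begin{proof}
An attempt in round $t+j$, $j\le r$, is suppressed only if its addressee lies in $S_j$. Given $\omega$ and $S_0,\dots,S_{j-1}$, this has probability at most $1/2$. No attempt in round $t+r+1$ is suppressed. The expected number of messages sent is at most $mn$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\lambda\ge4$ be an integer with $k=s\lambda^{r+1}\le n/2$, and put $\epsilon=6k^2\delta_t+28m/\lambda$.
\begin{itemize}
\item[(i)] We have $\delta_{t+r+1}\le\epsilon$.
\item[(ii)] If $\epsilon\le1/25$, and the algorithm errs with probability at most $1/5$ for every input and every pattern defined by a chain with $|S_r|\ge s$, then $T>t+r$.
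\end{itemize}
\end{lemma}

\begin{proof}
Put $k_j=s\lambda^{r+1-j}$ for $0\le j\le r$. Lemma~\ref{lem:attempts} applies to chains with sizes $k_j$, and also to chains with sizes $k_j+1$.

Fix $\omega$ and a processor $u$. Let $S$ be a uniform chain in $P\setminus\{u\}$ with sizes $k_j$, and let $S+u$ be obtained by adding $u$ to every set. Processor $u$ is dead in $X(S)$ and survives in $X(S+u)$. Consider these events:
\begin{itemize}
\item[$C$:] $G_1\cup\dots\cup G_t$ has an arc with both ends in $S_0\cup\{u\}$.
\item[$H$:] For some $1\le j\le r$, a processor in $S_j$ addresses $u$ in round $t+j$ of $X(S)$.
\item[$O_j$:] $G_{t+j}$ has an arc from $u$ to $S_j$ (here $1\le j\le r$).
\end{itemize}
We claim that, for $0\le i\le r$,
\begin{equation}\label{eq:silent}
\text{if none of $C,H,O_1,\dots,O_i$ occurs, then $u$ receives nothing in $X(S+u)$ through round $t+i$.}
\end{equation}
Indeed, in the first $t$ rounds no live processor receives anything in either execution. Assume that before round $t+j$, where $j\le i$, processor $u$ has received nothing and the members of $S_{j-1}$ have the same states in both executions. In round $t+j$ the crashing processors reach no member of $S_j$ in either execution. Nor does $u$, since $O_j$ fails. So the members of $S_j$ again have the same states. In $X(S+u)$ only they can reach $u$, and they do not, since $H$ fails. This proves~\eqref{eq:silent}.

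\smallskip
\emph{Messages to $u$.} Let $a=\Pr[C\cup H]$, a function of $\omega$ and $u$. A bar will denote the average over $\omega$ and a uniform $u$. For uniform $u$, the set $S_0\cup\{u\}$ is a uniform set of size $k+1$. So $C$ has average probability at most $(k+1)k\delta_t\le2k^2\delta_t$.

For $H$, consider a uniform chain in all of $P$ with sizes $k_j$. The sender of an attempt in round $t+j$, $j\le r$, lies in $S_j$ with conditional probability $1/\lambda$. By Lemma~\ref{lem:attempts}, the expected number of attempts with this property is at most $2mn/\lambda$. Conditioning on $u\notin S_0$, an event of probability at least $1/2$, yields the chain $S$ above. So $H$ has average probability at most $4m/\lambda$, and
\begin{equation}\label{eq:a}
\bar a\le2k^2\delta_t+4m/\lambda .
\end{equation}

\emph{Messages from $u$.} For $1\le j\le r+1$ let $d_j$ be the out-degree of $u$ in $G_{t+j}$, and put
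\[
y_j=\frac{d_j\,k_{j-1}}{\lambda(n-1)},\qquad y=\sum_{j=1}^{r+1}y_j,\qquad b=\min\{1,y\}.
\]
A union bound gives $\Pr[O_j]\le y_j$ for $j\le r$.

Now take a uniform chain $S'$ in $P$ with sizes $k_j+1$. Let $N$ be the expected number of attempts by $u$ in $X(S')$, given $\omega$. By Lemma~\ref{lem:attempts}, $\bar N\le2m$. We have $u\in S'_{j-1}$ with probability $(k_{j-1}+1)/n\ge k_{j-1}/(n-1)$. Given this, $S'_0,\dots,S'_{j-1}$ are distributed as the first $j$ sets of $S+u$. By~\eqref{eq:silent}, $u$ has then received nothing before round $t+j$ with probability at least $1-a-\sum_{i<j}y_i$. In that case it makes $d_j$ attempts in round $t+j$. Writing $z^+=\max\{z,0\}$, we obtain
\[
N\ \ge\ \lambda\sum_{j=1}^{r+1}y_j\Big(1-a-\sum_{i<j}y_i\Big)^+\ \ge\ \lambda\int_0^y(1-a-z)^+\,dz .
\]
If $a\le1/2$, the integral is at least $b/8$. Hence $b\le2a+8N/\lambda$ in all cases, and by~\eqref{eq:a},
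\begin{equation}\label{eq:b}
\bar b\le4k^2\delta_t+24m/\lambda .
\end{equation}

\emph{Part (i).} Since $k_{j-1}\ge\lambda$, we have $d_j\le(n-1)y_j$. So the out-degree of $u$ in $G_{t+1}\cup\dots\cup G_{t+r+1}$ is at most $(n-1)b$. Thus $\delta_{t+r+1}\le\delta_t+\bar b\le\epsilon$.

\smallskip
\emph{Part (ii).} Suppose $T\le t+r$. Choose $\omega$, $u$, and $S$ at random, and run $X(S+u)$. By~\eqref{eq:silent}, \eqref{eq:a}, and~\eqref{eq:b}, the probability that $u$ receives a message is at most $\bar a+\bar b\le\epsilon$.

Let $o_u$ be the output that $u$ gives if it is not enlightened and receives nothing. It is independent of $x$ and $E$, so $\Pr[u\notin E,\ o_u\ne x]\ge1/4$. The probability that no survivor is enlightened is at most $2^{-\lambda}$, and $\epsilon\le1/25$ forces $\lambda\ge700$. So the algorithm errs with probability at least $1/4-1/25-2^{-700}>1/5$. The input and the pattern were chosen independently of the coins, so this is a contradiction.
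\end{proof}

\subsection{The Trade-off}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $w\ge1$, and $1\le s\le n$. Every algorithm for Profess that has error probability at most $1/5$ and message complexity at most $mn$ in model $\F(s,w)$ takes $\Omega(\Phi)$ rounds, even with shared coins. For $w=1$ this holds even if all crashes are initial.
\end{theorem}

\begin{proof}
Clearly $T\ge1$. Apply Lemma~\ref{lem:thin}(ii) with $t=0$ and $\lambda=700m$, so that $\epsilon=1/25$, and with $r$ as large as is allowed. This gives
\begin{equation}\label{eq:first}
T\ge\min\big\{w,\ \lfloor\log_{700m}(n/2s)\rfloor\big\},
\end{equation}
where the bound is trivial if no $r$ is allowed.

If $\Lambda<(12(2w+3))^2$, then $\log_{w+1}(w+1+\Lambda)=O(1)$. So $\Phi=O(\min\{w,1+\log_m(n/s)\})$, and the theorem follows from~\eqref{eq:first} and $T\ge1$.

Now let $\Lambda\ge(12(2w+3))^2$, and put
\[
I=\big\lfloor\log_{2w+3}\log_{1400ms}n\big\rfloor,\qquad \lambda_j=(1400ms)^{(2w+3)^{I-j}}\quad(1\le j\le I).
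\]
Since $1400ms\le(ms)^{12}$, we have $\log_{1400ms}n\ge\Lambda/12\ge\max\{2w+3,\sqrt\Lambda\}$. Hence $I\ge1$ and $I\ge\frac14\log_{2w+3}\Lambda=\Omega(\log_{w+1}(w+1+\Lambda))$.

For $j=1,\dots,I$, apply Lemma~\ref{lem:thin} with $t=(j-1)w$, $r=w-1$, and $\lambda=\lambda_j$. This is allowed, because $s\lambda_j^w\le\lambda_1^{w+1}/2\le n/2$. Let $\epsilon_j$ be the resulting value of $\epsilon$. We claim that $\epsilon_j\le56m/\lambda_j$. For $j=1$ this holds since $\delta_0=0$. For $j>1$, part (i) gives $\delta_{(j-1)w}\le\epsilon_{j-1}\le56m/\lambda_j^{2w+3}$, and so
\[
\epsilon_j\le6s^2\lambda_j^{2w}\cdot\frac{56m}{\lambda_j^{2w+3}}+\frac{28m}{\lambda_j}\le\frac{56m}{\lambda_j},
\]
using $12s^2\le\lambda_j^2$. In particular $\epsilon_I\le1/25$, and part (ii) gives $T\ge Iw=\Omega(\Phi)$.

When $w=1$ we always have $r=0$, so only initial crashes are used.
\end{proof}

Multiplying $m\ge2$ by a constant changes $\Phi$ by at most a constant factor. So Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

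\begin{corollary}\label{cor:tight}
There is an absolute constant $m_0$ such that, for $m\ge m_0$, $w\ge1$, and $1\le s\le n/\ln n$, the least number of rounds for Profess, and for Gossip, with message complexity $mn$ in model $\F(s,w)$ is $\Theta(\Phi)$. This holds with error probability $0$ or $1/5$, and with private or shared coins.
\end{corollary}

One might hope for a single algorithm that is economical under all patterns and finishes early when the crashes happen to be initial. This is impossible.

\begin{corollary}\label{cor:know}
Suppose an algorithm for Profess has message complexity at most $mn$ in model $\F(1,n)$. Suppose also that, whenever all crashes are initial, with probability at least $4/5$ the survivors have given correct outputs by round $T$. Then $T=\Omega(\log_mn)$.
\end{corollary}

\begin{proof}
Stop the algorithm after round $T$, counting a missing output as an error. Let $\lambda=1400m$ and $\tau=\lfloor\log_{\lambda^5}(n/2)\rfloor$. If $\tau=0$, the claim follows from $T\ge1$. Otherwise apply Lemma~\ref{lem:thin}(i) with $s=1$, $t=0$, $r=\tau-1$, and $\lambda^5$ in place of $\lambda$. That part uses only the message bound, and it gives $\delta_\tau\le28m/\lambda^5$.

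Then apply part (ii) with $t=\tau$, $r=0$, and $\lambda$. Here $\epsilon\le168m/\lambda^3+28m/\lambda\le1/25$, and correctness is needed only under initial crashes. Hence $T>\tau$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined, up to constant factors, the number of rounds that few survivors need in order to share what they know within a given expected number of messages. With a linear number of messages, doubling is optimal when crashes may occur in every round. It is exponentially slower than necessary when they are confined to a known constant number of rounds. In that case the two adversaries of~\cite{DKRS} also separate: one permits constant time, and the other forces $\Theta(\log\log n)$ rounds.

Several questions remain. We do not know whether the same trade-off holds when the message bound must hold with high probability, or when processors enter the protocol at different times. Our digests are long, so the bit complexity of Gossip is not addressed. Finally, the lower bound for $w>1$ uses crashes in the middle of a multicast, and the answer for very small $m$ may differ if multicasts are atomic.

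\end{document}
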